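# The Worst-Case Spectral Gap of Hierarchically Clusterable Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheeger's inequality guarantees a spectral gap that is only quadratic in the conductance. Kapralov, Kumar, Lattanzi and Mousavifar [SODA'23] showed that the gap is linear in $(k,\gamma)$-*hierarchically clusterable* graphs, where cluster conductances grow by a factor $1/\gamma$ per level down to $k$ base expanders. Their sublinear time hierarchical clustering oracle rests on this fact. They assume that every cluster holds a fraction $\beta\gtrsim\gamma^{1/30}$ of its parent.

We determine the worst-case spectral gap in this model, for small $\beta$ and $\gamma$, up to a constant factor per level. Linearity has a threshold at $\beta=\Theta(\gamma)$. It holds when $\beta/\gamma$ exceeds a constant. At $\beta=\gamma$ it can fail by a factor $\Omega(k)$, however small $\gamma$ is, and no union of $k$ expanders loses more. At $\beta=\gamma/2$, with siblings of equal size, we construct graphs in which the spectral embedding with one dimension per cluster cannot tell a cluster from its sibling, at all but the last $\log_2(1/\gamma)+O(1)$ levels. The matching bounds come from a new Cheeger inequality for hierarchies, with no dependence on the number or sizes of clusters. Our negative results concern the spectrum and are not query lower bounds.

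## 1 Introduction

Spectral clustering finds sparse cuts through eigenvectors of the Laplacian. The link between the two is Cheeger's inequality, $\phi(G)^2/2\le\lambda_2\le 2\phi(G)$. Because of the square, sublinear time clustering algorithms [GKL+21, KKW26, KK26] ask that the outer conductance of a cluster be small compared with the *square* of its inner conductance. The upper levels of a deep hierarchy do not meet this requirement.

Kapralov, Kumar, Lattanzi and Mousavifar [KKLM23] discovered that the hierarchy itself can remove the square. In their model the inner conductance of clusters grows by a factor $1/\gamma$ at each of $H$ levels, and the last level consists of $k$ expanders. They prove that the spectral gap of every cluster is then *linear* in its inner conductance. This lets them recover a level with $\kappa$ clusters from the bottom $\kappa$ eigenvectors.

Their proof needs every cluster to contain a fraction $\beta\gtrsim\gamma^{1/30}$ of its parent, so a hierarchy with many children per cluster must be very well separated. We ask:

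> Does a large constant separation between levels force a linear spectral gap? If not, how much of the loss in Cheeger's inequality does a hierarchy remove?

The answer to the first question is no. We answer the second up to a constant factor per level.

**Theorem 1.** *[Informal version of Theorems 2–4] Consider $(k,\gamma)$-hierarchically clusterable graphs with small $\gamma$, keeping the other constants of the model fixed.*

1. *If $\beta/\gamma$ exceeds a constant, then $\lambda_2=\Omega(\phi(G))$.*
2. *If $\beta\le\gamma$, the worst-case ratio $\phi(G)/\lambda_2$ is $2^{\Theta(H)}$, and it can be $\Omega(k)$.*
3. *If every non-base cluster has $2/\gamma$ children of equal size, the embedding used in [KKLM23] can be identical on sibling clusters at all but the last $O(\log(1/\gamma))$ levels.*

### 1.1 Problem Statement and Main Definitions

Graphs are $d$-regular with $n\ge2$ vertices. A self-loop adds one to the degree.

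**Definition 1** (Conductance). For $S\subseteq V$ let
$$\phi_{\rm out}(S)=\frac{|E(S,V\setminus S)|}{d|S|},\qquad \phi_{\rm in}(S)=\min_{X\subseteq S,\ 0<|X|\le |S|/2}\frac{|E(X,S\setminus X)|}{d|X|},$$
with $\phi_{\rm in}(S)=1$ for a singleton. We write $\phi(G)=\phi_{\rm in}(V)$.

**Definition 2** (Hierarchy and profile). A *hierarchy* of depth $H$ is a sequence of partitions $\mathcal P^0=\{V\},\mathcal P^1,\dots,\mathcal P^H$ of $V$, each refining the one before. We put $\kappa_h=|\mathcal P^h|$ and call the sets in $\mathcal P^H$ *base clusters*. As in [KKLM23], a cluster may be its own only child. The hierarchy is *$\beta$-balanced* if every child contains at least a $\beta$ fraction of its parent.

A *profile* consists of numbers $0<\varphi_0\le\dots\le\varphi_H\le1$ and $\epsilon_h\ge\varphi_{h-1}$ for $1\le h\le H$. A hierarchy has this profile if every $S\in\mathcal P^h$ satisfies $\phi_{\rm in}(S)\ge\varphi_h$ and, for $h\ge1$, $\phi_{\rm out}(S)\le\epsilon_h$.

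**Definition 3** ($(k,\gamma)$-hierarchically clusterable graphs). A graph is $(k,\gamma)$-hierarchically clusterable with *base conductance* $\varphi$ and *slack* $C\ge1$ if it has a hierarchy with $k$ base clusters and profile
$$\varphi_h=\gamma^{H-h}\varphi,\qquad \epsilon_h=C\varphi_{h-1}.$$

This is Definition 6 of [KKLM23] with the hidden constant named $C$. We also include the root condition $\phi(G)\ge\varphi_0$ from their Lemma 2.

**Definition 4** (Spectral embedding). Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L_G=I-A_G/d$, with orthonormal eigenvectors $u_1,\dots,u_n$. The $\kappa$-dimensional embedding of $x$ is $f_x^\kappa=(u_1(x),\dots,u_\kappa(x))$. A set is *$\kappa$-spectral* if membership of $x$ in it depends only on $f_x^\kappa$.

The cylinders that approximate level $h$ in [KKLM23], computed with exact distances, are $\kappa_h$-spectral. We write $\chi_2(S)$ for the second eigenvalue of the graph induced on $S$, made $d$-regular with self-loops. For a singleton we set $\chi_2(S)=\infty$.

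**Why the regime $\beta\le\gamma$ is natural.** Suppose each cluster splits into $1/\beta$ equal parts and $C$ is constant. The edges between children of level-$h$ clusters then contribute $\Theta(dn^2\varphi_0(\beta/\gamma)^h)$ to the Dasgupta cost of the planted tree. If $\beta\gg\gamma$, the bottom of the tree dominates this cost. The upper levels matter only when $\beta\lesssim\gamma$. Footnote 3 of [KKLM23] notes that the instance motivating their notion of approximation lies outside their balance assumption.

### 1.2 Main Results

Our first result says that each level multiplies Cheeger's bound by its ratio of inner to outer conductance. Up to a constant factor per level, nothing better is true.

**Theorem 2** (Cheeger inequality for hierarchies).

*(a) Every graph that has a hierarchy with profile $(\varphi_h,\epsilon_h)$ satisfies*
$$\lambda_2\ \ge\ \frac{\varphi_0^2}{10}\prod_{h=1}^H\frac{\varphi_h}{128\,\epsilon_h}.$$

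*(b) Take any rational profile with $H\ge1$, $\varphi_H\le1/48$ and $2\varphi_{h-1}\le\epsilon_h\le\varphi_h/2$ for all $h$. There are arbitrarily large $12$-regular graphs that have a hierarchy with this profile and*
$$\lambda_2\ \le\ O(\varphi_0^2)\prod_{h=1}^H\frac{2\varphi_h}{\epsilon_h}.$$

The second result accounts for balance.

**Theorem 3** (Dependence on balance). *For $\beta,\gamma\in(0,1)$ and $C\ge1$ let*
$$\theta=\max(\beta,\gamma),\qquad \rho=\theta\cdot\max(\theta,1/C).$$
*Consider $(k,\gamma)$-hierarchically clusterable graphs, for any $k$, with slack $C$, base conductance $\varphi$ and a $\beta$-balanced hierarchy of depth $H$.*

*(a) All of them satisfy $\lambda_2\ge c\,\varphi^2\min(\gamma,\rho/128)^H$, where $c>0$ depends only on $C$.*

*(b) Let $C\ge2$ and $H\ge1$, and let $\beta,\gamma\le1/3$ and $\varphi\le1/48$ be rational. Then there are arbitrarily large $12$-regular such graphs with $\lambda_2\le O(\varphi^2)\min(\gamma,3\rho)^H$.*

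The constants in $O(\cdot)$ are absolute in both theorems.

**Corollary 1** (Threshold for linearity).

*(a) In the setting of Theorem 3, if $\beta\ge128C\gamma$, then every cluster satisfies $\chi_2(S)=\Omega_C(\varphi\cdot\phi_{\rm in}(S))$.*

*(b) Let $\gamma\le1/3$ and $\varphi\le1/48$ be rational, and let $k=2^{H+1}-1$ with $H\ge1$. There are arbitrarily large $12$-regular $(k,\gamma)$-hierarchically clusterable graphs with slack $2$, base conductance $\varphi$, balance $\beta=\gamma$ and at most three children per cluster, such that*
$$\lambda_2=O(\varphi\cdot\phi(G)/k).$$

For comparison, Lemma 3 of [KKLM23] gives $\chi_2(S)\ge\frac{\beta^3\varphi^2}{300}\phi_{\rm in}(S)$ when $\gamma\ll\min(\beta^{30},\varphi^{20})$.

Part (b) is the worst possible behavior. Kwok et al. [KLL+13] proved $\phi(G)=O(k\lambda_2/\sqrt{\lambda_k})$ for all graphs and all $k\ge2$. A partition into $k$ sets of inner conductance $\varphi$ gives $\lambda_{k+1}\ge\varphi^2/2$, and hence $\lambda_2=\Omega(\varphi\,\phi(G)/k)$. So at $\beta=\gamma$ the upper levels can add nothing to what the base level already guarantees.

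These examples have clusters of very different sizes. The next theorem shows that equal sizes do not help, and that the eigenvectors fail along with the eigenvalue bound.

**Theorem 4** (The embedding can miss almost every level). *Let $b\ge8$ and $H\ge1$ be integers, and let $\gamma=1/b$. There are arbitrarily large $12$-regular $(k,\gamma)$-hierarchically clusterable graphs of depth $H$, slack $12$ and base conductance $1/24$, in which every non-base cluster has $2/\gamma$ children of equal size, with the following property.*

*Let $1\le h\le H-\log_2b-6$ and $\kappa\le2^{(H-h)/9}\kappa_h$. For every choice of eigenbasis, every $\kappa$-spectral set $\widehat S$ and every $S\in\mathcal P^h$,*
$$|\widehat S\triangle S|\ge|S|.$$

Thus no such set approximates a cluster better than the empty set does. The slack is smaller than the value $16$ in the random model of [KKLM23, Appendix A]. Section 4.5 shows that the $O(\log(1/\gamma))$ exceptional levels and the exponent $\Omega(H-h)$ are both optimal up to constant factors for small $\gamma$.

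We do not determine the constant in the threshold. Theorem 4 also does not exclude oracles that use more eigenvectors or other information about the graph.

### 1.3 Related Work

The closest work is [KKLM23], which introduced the model and the linearity phenomenon. We follow it in arguing by induction on levels and comparing the mean of an eigenvector on a cluster with its mean on the parent.

**Relation to work on improved Cheeger inequalities.** The bound of [KLL+13] and its analog for $k$-way expansion [KLL17] lose a factor $k$. Already for $H=1$, Theorem 2 replaces this factor by $\epsilon_1/\varphi_0$, which may be constant for any $k$. The idea of steering thresholds away from the values at which an eigenvector concentrates is from [KLL+13]. We use it at all scales at once, and remove the clusters that a threshold fails to avoid. Markov chain decomposition theorems [MR02, JSTV04] also bound a gap through a partition. They start from the gap of a quotient chain, while our hypotheses involve only conductances.

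**Relation to work on spectral recovery of hierarchies.** Spectral methods are known to succeed on hierarchical stochastic block models [LLL20], and on graphs whose informative eigenvalues are well separated from the rest [TZ25]. Theorem 4 shows that separation of conductances alone does not suffice.

**Relation to work on bad examples.** Guattery and Miller [GM98] used long paths and graph products to mislead spectral partitioning. A product of a cycle and an edge was recently used against sweeps over all eigenvectors [Swp26]. We borrow the product idea. The recursive graph in Section 4.4 is inspired by resistance scaling on finitely ramified fractals [Kig01]. Our examples must in addition be well clustered at every scale, with arbitrarily large separation.

## 2 Technical Overview

**Hiding a long path in a hierarchy.** A path of $k$ equal expanders has $\lambda_2\approx\phi(G)/k$, but its intervals are poor clusters, since their inner and outer conductances are comparable. We keep the path and the number of edges between neighbors, and let the sizes follow the marks on a ruler. For $H=2$ they are roughly
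$$1,\quad \gamma^{-1},\quad 1,\quad \gamma^{-2},\quad 1,\quad \gamma^{-1},\quad 1.$$
Every split cluster is now a heavy core with two light arms. Cutting an arm separates only a $\gamma$ fraction of the cluster, so its inner conductance exceeds its outer conductance by a factor of about $1/\gamma$. The path still has length $k$, and the loss of $k$ remains.

**Rounding with nested windows.** Cheeger's proof cuts an eigenvector at a random threshold $t$. This is wasteful when $t$ is close to the mean of a cluster, because the cut then slices through that cluster. We remove such a cluster whole and pay for its sparse boundary.

Boundaries are more expensive at deeper levels, so the window that defines "close" shrinks with depth. We pay for a cluster only when it is close to $t$ and its parent is not. In that case their means differ, and the spectral gap of the parent, known by induction, limits how often this happens. In a balanced hierarchy it can be cheaper to remove an ancestor: going up one level multiplies the size by at most $1/\beta$ and the outer conductance bound by $\gamma$. This is where the ratio $\beta/\gamma$ enters.

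**Putting it together.** For Theorem 4 we build a self-similar version of the ruler with equal sizes. It has many eigenvalues far below its conductance. We multiply it by a weighted hypercube, whose eigenvalues are comparable to the conductances. The bottom eigenvectors of the product then ignore the cube coordinate that distinguishes siblings.

## 3 Preliminaries

For $g:V\to\mathbb R$ let $\mathcal E(g)=g^TL_Gg=\frac1d\sum_{\{x,y\}\in E}(g(x)-g(y))^2$, and let $m_S$ be the mean of $g$ on $S$. We write $\partial X$ for the set of edges leaving $X$. Put $\xi_h=\min_{S\in\mathcal P^h}\chi_2(S)$. The variational characterization of $\chi_2$ gives
$$\sum_{S\in\mathcal P^h}\sum_{x\in S}(g(x)-m_S)^2\le\frac{\mathcal E(g)}{\xi_h}.\tag{1}$$
In particular $\lambda_{\kappa_h+1}\ge\xi_h$ when $\kappa_h<n$.

The graph induced on $S\in\mathcal P^h$ inherits a hierarchy of depth $H-h$. It has profile $(\varphi_h,\epsilon_{h+1},\dots,\varphi_H)$ and the same balance. We use four standard facts.

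**Fact 1** (Cheeger's inequality; see [KLL+13]). $\chi_2(S)\ge\phi_{\rm in}(S)^2/2$.

**Fact 2** ([KLL+13, Corollary 2.2]). There is $g\ge0$, supported on at most $n/2$ vertices, with $\|g\|_2=1$ and $\mathcal E(g)\le\lambda_2$.

**Fact 3** ([Fri08]). For every large even $N$ there is an $11$-regular graph on $N$ vertices whose second adjacency eigenvalue is at most $7$.

**Fact 4** (Efron–Stein; [BLM13, Theorem 3.1]). On a product probability space, $\mathrm{Var}(g)\le\sum_i\mathbb E[\mathrm{Var}_i(g)]$, where $\mathrm{Var}_i$ is the variance over coordinate $i$ alone.

We describe our examples by *skeletons*. A skeleton $F$ is a graph with positive rational node masses $\mu$ and edge weights $w$. It has *expansion at least $\psi$* if $w(\partial X)\ge\psi\min(\mu(X),\mu(\overline X))$ for every node set $X$. The *energy* of a function on its nodes is $\mathcal E_F(g)=\sum_{\{v,v'\}}w(v,v')(g(v)-g(v'))^2$. We let
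$$\lambda(F)=\min_{g\text{ nonconstant}}\ \frac{\mathcal E_F(g)}{\min_{a\in\mathbb R}\sum_v\mu(v)(g(v)-a)^2}.$$

Suppose that every node has weighted degree at most its mass. A *realization* of $F$ is then built as follows, for a large and suitably divisible $N$.

1. Replace each node $v$ by a *block*, a graph from Fact 3 on $N\mu(v)$ vertices.
2. Replace each edge of weight $w$ by a matching of size $Nw$ between its two blocks, keeping all matchings vertex disjoint.
3. Add a self-loop at each unmatched vertex.

The result is $d$-regular with $d=12$. The next lemma is proved in Appendix A.

**Lemma 1.** *Let $A$ be a set of nodes of $F$, and let $S$ be the union of their blocks in any realization.*

1. *$\phi_{\rm out}(S)=w(\partial A)/(d\mu(A))$.*
2. *If $F[A]$ has expansion at least $\psi$, where $\psi\le1$, then $\phi_{\rm in}(S)\ge\psi/d$.*
3. *Extending $g$ to be constant on blocks gives Rayleigh quotient $\mathcal E_F(g)/(d\sum_v\mu(v)g(v)^2)$. In particular $\lambda_2\le\lambda(F)/d$.*

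## 4 The Spectrum of Hierarchically-Clusterable Graphs

Section 4.1 proves a rounding inequality, and Section 4.2 derives both lower bounds on $\lambda_2$ from it. Section 4.3 gives the matching examples. Sections 4.4 and 4.5 treat the embedding.

### 4.1 Rounding with Nested Windows

Define $\mathrm{cost}(Z)=\varphi_0|Z|+|\partial Z|/d$. This function is subadditive under unions. We call $p_h$ a *price* for level $h$ if every $T\in\mathcal P^h$ lies in some set $Z(T)$ with $\mathrm{cost}(Z(T))\le p_h|T|$.

**Lemma 2.** *Consider a hierarchy of depth $H\ge1$ with profile $(\varphi_h,\epsilon_h)$ and prices $p_1,\dots,p_H$. Let $1/2\ge\tau_1>\dots>\tau_H>0$ and $\delta_h=\tau_h-\tau_{h+1}$. Then*
$$\varphi_0\le 8p_1\tau_1+\sum_{h=1}^{H-1}\frac{\lambda_2}{\xi_h}\cdot\frac{4p_{h+1}}{\delta_h}\min\Big(1,\frac{\tau_{h+1}}{\delta_h}\Big)+\frac{5\lambda_2}{\tau_H\varphi_H}.\tag{2}$$

*Proof.* Take $g$ from Fact 2 and fix $t>0$. Call a cluster $T$ at level $h\ge1$ *near* if $|m_T-t|\le\tau_ht$. Call it *critical* if it is near and either $h=1$ or its parent is not near. Every near cluster is contained in a critical one.

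Let $Z_t$ be the union of the sets $Z(T)$ over critical $T$, and let $A_t=\{x:g(x)>t\}$. Let $N_t$ count the edges $\{x,y\}$ such that $g(x)>t\ge g(y)$ and the base cluster of $x$ is not near.

The set $A_t\setminus Z_t$ has at most $n/2$ vertices, so at least $d\varphi_0(|A_t|-|Z_t|)$ edges leave it. Each of them lies in $\partial Z_t$ or is counted by $N_t$. Hence
$$\varphi_0|A_t|\le\sum_{h=1}^H\ \sum_{T\in\mathcal P^h\text{ critical}}p_h|T|+\frac{N_t}{d}.\tag{3}$$
We integrate (3) against $2t\,dt$ over $t>0$. The left side becomes $\varphi_0\|g\|_2^2=\varphi_0$.

**Step 1: Level one.** A cluster $T\in\mathcal P^1$ is near exactly when $m_T/(1+\tau_1)\le t\le m_T/(1-\tau_1)$. The integral of $2t$ over this interval is
$$\frac{4\tau_1m_T^2}{(1-\tau_1^2)^2}\le8\tau_1m_T^2.$$
Since $\sum_T|T|m_T^2\le1$, level one contributes at most $8p_1\tau_1$.

**Step 2: Deeper levels.** Let $T\in\mathcal P^{h+1}$ have parent $S$, where $h\ge1$. Put $\Delta_T=|m_T-m_S|$, and let $I$ be the set of $t$ for which $T$ is critical. For $t\in I$,
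$$\Delta_T\ge|m_S-t|-|m_T-t|>\delta_ht,$$
so $t<\Delta_T/\delta_h$. We bound the Lebesgue measure $|I|$ in two ways.

First, every $t\in I$ has $|m_T-t|\le\tau_{h+1}\Delta_T/\delta_h$. Hence $|I|\le2\tau_{h+1}\Delta_T/\delta_h$.

Second, let $W(m)=[m/(1+\tau_{h+1}),\,m/(1-\tau_{h+1})]$. Then $I\subseteq W(m_T)\setminus W(m_S)$. Both endpoints of $W(m)$ are increasing and $2$-Lipschitz in $m$, so $|I|\le2\Delta_T$.

Together these give
$$\int_I2t\,dt\le\frac{4\Delta_T^2}{\delta_h}\min\Big(1,\frac{\tau_{h+1}}{\delta_h}\Big).$$
By Jensen's inequality and (1), $\sum_{T\in\mathcal P^{h+1}}|T|\Delta_T^2\le\lambda_2/\xi_h$. This yields the $h$-th summand of (2).

**Step 3: The remaining edges.** Take an edge with $D_{xy}=g(x)-g(y)>0$, and let $B(x)$ be the base cluster of $x$. If $N_t$ counts this edge, then $t\in[g(y),g(x))$ and
$$\tau_Ht<|m_{B(x)}-t|\le|g(x)-m_{B(x)}|+D_{xy}.$$
The edge therefore adds at most $2D_{xy}(D_{xy}+|g(x)-m_{B(x)}|)/\tau_H$ to $\int N_t\,2t\,dt$.

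We have $\sum D_{xy}^2\le d\lambda_2$, and each vertex meets at most $d$ edges. By Cauchy–Schwarz, (1) and Fact 1,
$$\frac1d\int N_t\,2t\,dt\le\frac2{\tau_H}\Big(\lambda_2+\frac{\lambda_2}{\sqrt{\xi_H}}\Big)\le\frac{2\lambda_2}{\tau_H}\Big(1+\frac{\sqrt2}{\varphi_H}\Big)\le\frac{5\lambda_2}{\tau_H\varphi_H}.\qquad\square$$

### 4.2 Lower Bounds on the Spectral Gap

**Proof of Theorem 2(a).** Let $C_h=\epsilon_h/\varphi_{h-1}\ge1$ and
$$\Lambda_h=\frac{\varphi_h\varphi_H}{10}\prod_{i=h+1}^H\frac1{128C_i}.$$
The claim is that $\lambda_2\ge\Lambda_0$. We use induction on $H$.

**Base:** For $H=0$ this follows from Fact 1.

**Inductive step:** The hypothesis, applied inside each cluster, gives $\xi_h\ge\Lambda_h$ for $h\ge1$. Suppose that $\lambda_2<\Lambda_0$. Taking $Z(T)=T$ shows that $p_h=2\epsilon_h$ is a price. Set $\tau_h=\prod_{i=1}^h(64C_i)^{-1}$, with $\tau_0=1$. Then
$$p_{h+1}\tau_{h+1}=\frac{\varphi_h\tau_h}{32},\qquad \delta_h^2\ge\frac{\tau_h^2}2,\qquad \frac{\Lambda_0}{\Lambda_h}=\frac{\varphi_0}{\varphi_h}2^{-h}\tau_h.$$
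The first term of (2) equals $\varphi_0/4$. The $h$-th summand is at most
$$\frac{\Lambda_0}{\Lambda_h}\cdot\frac{4p_{h+1}\tau_{h+1}}{\delta_h^2}\le2^{-h}\frac{\varphi_0}4.$$
The last term must therefore be at least $\varphi_0/2$. This gives $\lambda_2\ge\varphi_0\varphi_H\tau_H/10=2^H\Lambda_0$, a contradiction. $\square$

To exploit balance, we lower the prices and stop shrinking the windows after a bounded number of levels.

**Proof of Theorem 3(a).** Let $K=\min(C,1/\theta)$, so that $\rho=\theta/K$. If $\theta=\gamma$ and $K=1/\theta$, then $\rho=\gamma^2$ and Fact 1 suffices. In the other cases
$$p_h=2K\varphi_0\theta^{1-h}$$
is a price, by the following choices for $T\in\mathcal P^h$.

- If $K=C$ and $\theta=\gamma$, take $Z(T)=T$.
- If $K=C$ and $\theta=\beta$, take the level-one ancestor of $T$. It has at most $\beta^{1-h}|T|$ vertices and costs at most $2C\varphi_0$ per vertex.
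- If $K=1/\theta$ and $\theta=\beta$, take $V$. It costs $\varphi_0n\le\varphi_0\beta^{-h}|T|$.

Put
$$s=64K,\qquad J=\lceil\log_2(256K)\rceil,\qquad c=\frac{s^{-J}}{15},\qquad r=\min\Big(\gamma,\frac\theta{2s}\Big).$$
Since $K\le C$, the number $c$ is bounded below in terms of $C$ alone. We prove $\lambda_2\ge c\varphi^2r^H$ by induction on $H$. The case $H=0$ is Fact 1.

Suppose the bound holds at smaller depths and fails at depth $H$. Then $\lambda_2/\xi_h\le r^h\le(\theta/2s)^h$ for $h\ge1$. Apply Lemma 2 with $\tau_h=s^{-h}+s^{-J}$, for which $\delta_h\ge\frac{63}{64}s^{-h}$.

The first term of (2) is $16K\varphi_0(s^{-1}+s^{-J})\le0.26\varphi_0$. The $h$-th summand is at most
$$9K\varphi_0\,2^{-h}\min(1,\ s^{-1}+s^{h-J}).$$
The summands with $h<J$ add up to at most $18K\varphi_0/s\le0.29\varphi_0$. Those with $h\ge J$ add up to at most $18K2^{-J}\varphi_0\le0.08\varphi_0$. So the last term of (2) is at least $\varphi_0/3$, and
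$$\lambda_2\ge\frac{\varphi_0\varphi\,\tau_H}{15}\ge c\varphi^2\gamma^H\ge c\varphi^2r^H.$$
This is a contradiction. $\square$

**Proof of Corollary 1(a).** Here $\rho/128\ge\beta/(128C)\ge\gamma$. If $S$ is never split, Fact 1 gives $\chi_2(S)\ge\varphi\,\phi_{\rm in}(S)/2$. Otherwise let $h$ be the level at which $S$ has at least two children. Its smallest child shows that $\phi_{\rm in}(S)\le C\varphi_h$. Theorem 3(a), applied inside $S$, gives $\chi_2(S)\ge c\varphi\varphi_h$. $\square$

### 4.3 Ruler Graphs

The next lemma supplies the examples for Theorems 2(b) and 3(b) and Corollary 1(b).

**Lemma 3.** *Let $H,q,\ell_0,\dots,\ell_{H-1}$ be positive integers. Let $w_0\le\dots\le w_{H-1}$ and $M_0,\dots,M_H$ be positive rationals with*
$$M_h\ge(2\ell_h+1)M_{h+1}\quad(h<H),\qquad 8qw_{H-1}\le M_H.\tag{4}$$
*Put $\psi_h=w_h/(\ell_hM_{h+1})$ for $h<H$, and $\psi_H=1/(2q)$. For $d=12$ there are arbitrarily large $d$-regular graphs with a hierarchy of depth $H$ such that:*

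1. *A level-$h$ cluster has $\phi_{\rm in}\ge\psi_h/d$ and, for $h\ge1$, $\phi_{\rm out}\le2w_{h-1}/(dM_h)$.*
2. *A level-$h$ cluster with $h<H$ has one or $2\ell_h+1$ children, each holding at least a fraction $M_{h+1}/M_h$ of it.*
3. *The number of base clusters is $k=k_0$, where $k_H=1$ and $k_h=2\ell_hk_{h+1}+1$. In particular $k-1\ge\prod_h2\ell_h$.*
4. $\displaystyle\lambda_2\le\frac{16\psi_0}{qd}\min\Big(1,\frac{w_{H-1}}{w_0(k-1)}\Big).$

*Proof.* **Construction:** We define path skeletons $R_h$ of total mass $M_h$. The path $R_H$ is a single node, called a *leaf*. The path $R_h$ consists, in order, of $\ell_h$ copies of $R_{h+1}$, one *core* node, and $\ell_h$ more copies of $R_{h+1}$. Consecutive pieces are joined end to end by edges of weight $w_h$. The core has mass $M_h-2\ell_hM_{h+1}\ge M_{h+1}$. We call the two sides of the core the *arms*.

The level-$h$ clusters of $R_0$ are the copies of $R_h$, together with the cores of the copies of $R_i$ for $i<h$. This gives items 2 and 3.

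Both ends of every $R_h$ are leaves, so every edge of $R_0$ meets a leaf. Assign each edge to one such leaf. Subdivide each edge of weight $w$ into $q$ edges of weight $w$, using $q-1$ new nodes of mass $2w$. Put the new nodes in the base cluster of the assigned leaf, and deduct their mass from that leaf. Call the resulting path $R$. Cluster masses and boundary weights are unchanged.

By (4), a leaf loses mass at most $4qw_{H-1}\le M_H/2$. So every original node keeps at least half of its mass, and at least $M_H/2\ge2w_{H-1}$. Thus every node of $R$ has weighted degree at most its mass. We take a realization of $R$ and use Lemma 1.

**Outer conductance:** A level-$h$ cluster has mass at least $M_h$. It has at most two boundary edges, each of weight at most $w_{h-1}$.

**Inner conductance:** Suppose that each edge of a path has weight at least $\psi$ times the mass of its lighter side. Then the path has expansion at least $\psi$. To see this, consider a cut, and let $X$ be the side that avoids a fixed weighted median node. The lighter sides of the cut edges cover $X$, so $w(\partial X)\ge\psi\mu(X)$.

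Now consider the subpath of $R$ corresponding to a copy of $R_h$. Its edges are of two kinds.

- An edge that comes from an edge inside the copy has weight at least $w_h$. One of its sides lies in an arm, which has mass $\ell_hM_{h+1}$. The ratio is at least $\psi_h$.
- An edge that comes from an edge leaving the copy has some weight $w$. One of its sides consists of at most $q-1$ nodes of mass $2w$. The ratio is at least $\psi_H$.

By (4), $\psi_h\le w_{H-1}/M_H\le\psi_H\le1$ for $h<H$. So the subpath has expansion at least $\psi_h$. For a core, which is a single node, the expansion condition is vacuous. This proves item 1.

**Spectral gap:** The indicator of one arm shows that $\lambda(R_0)\le2\psi_0$.

Next number the nodes of $R_0$ from $-m$ to $m$, where $k=2m+1$, and let $g(i)=i$. By symmetry $g$ has mean zero. Its energy is at most $2mw_{H-1}$. The right arm has mass $\ell_0M_1$, distributed symmetrically about $(m+1)/2$. Applying Jensen's inequality to each arm gives $\sum_i\mu(i)i^2\ge\ell_0M_1m^2/2$. Hence
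$$\lambda(R_0)\le\frac{4w_{H-1}}{\ell_0M_1m}=\frac{8\psi_0w_{H-1}}{w_0(k-1)}.$$

Finally, extend any function on $R_0$ linearly along the subdivided edges. This divides its energy by $q$. Every original node keeps at least half of its mass, so the denominator in the definition of $\lambda$ drops by a factor of at most two. Thus $\lambda(R)\le2\lambda(R_0)/q$, and item 4 follows. $\square$

In the applications we take $q=\lfloor1/(4d\varphi_H)\rfloor$, which is positive for $\varphi_H\le1/48$. Then $\psi_H/d\ge\varphi_H$ and $1/q\le8d\varphi_H$.

**Proof of Theorem 2(b).** Set
$$w_h=1,\qquad \ell_h=\Big\lfloor\frac{\epsilon_{h+1}}{2\varphi_h}\Big\rfloor,\qquad M_h=\frac2{d\epsilon_h}\ \ (h\ge1),\qquad M_0=(2\ell_0+1)M_1.$$
For $h\ge1$ we have $M_h\ge4/(d\varphi_h)$. Also $(2\ell_h+1)M_{h+1}\le3/(d\varphi_h)$ for $h<H$, and $8q\le2/(d\varphi_H)$. So (4) holds.

For $h<H$ we have $\psi_h/d=\epsilon_{h+1}/(2\ell_h)\in[\varphi_h,2\varphi_h]$. Item 1 therefore gives the required profile. Since $2\ell_h\ge\epsilon_{h+1}/(2\varphi_h)$, items 3 and 4 give
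$$\lambda_2\le O(\varphi_0\varphi_H)\prod_{h=1}^H\frac{2\varphi_{h-1}}{\epsilon_h}=O(\varphi_0^2)\prod_{h=1}^H\frac{2\varphi_h}{\epsilon_h}.\qquad\square$$

**Proof of Theorem 3(b) and Corollary 1(b).** Set
$$\ell_h=\ell=\Big\lfloor\frac{\min(C,\,1/\theta-1)}2\Big\rfloor\ge1,\qquad M_h=\theta^h,\qquad w_h=d\varphi_h\ell\,\theta^{h+1}.$$
Consecutive weights have ratio $\theta/\gamma\ge1$. Condition (4) holds because $2\ell+1\le1/\theta$ and $8qw_{H-1}/M_H\le2\gamma\ell\le1$.

We have $\psi_h/d=\varphi_h$ for $h<H$. The outer conductance at level $h$ is at most $2\ell\varphi_{h-1}\le C\varphi_{h-1}$. The hierarchy is $\theta$-balanced, and hence $\beta$-balanced. Items 3 and 4 give
$$\lambda_2\le O(\varphi\varphi_0)\min\Big(1,\frac{(\theta/\gamma)^{H-1}}{k-1}\Big)\le O(\varphi^2)\min\Big(\gamma,\frac\theta{2\ell}\Big)^H.\tag{5}$$
Since $\min(C,1/\theta)<2\ell+3\le6\ell$, we have $\theta/(2\ell)\le3\rho$. This proves Theorem 3(b).

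For $C=2$ and $\beta=\gamma$ we get $\ell=1$ and $k=2^{H+1}-1$. The first inequality in (5), together with $\varphi_0\le\phi(G)$, proves Corollary 1(b). $\square$

### 4.4 Siblings with Identical Embeddings (Proof of Theorem 4)

All node masses in this subsection equal $1$. We define skeletons $\Gamma_j$ with $b^j$ nodes, each having a *first port* and a *second port*.

The skeleton $\Gamma_0$ is one node, which serves as both ports. To form $\Gamma_j$, take $b$ copies of $\Gamma_{j-1}$ and join their first ports in a clique with edge weights $2/b^2$. The first and second ports of $\Gamma_j$ are the second ports of copies $1$ and $2$, respectively.

**Lemma 4.**

1. *$\Gamma_j$ has expansion at least $b^{-j}$.*
2. *Edges leave a copy of $\Gamma_j$ in $\Gamma_H$ only at its ports, and have total weight at most $4/b$.*
3. *For $j\ge2$ there is a nonzero $\eta_j$ on $\Gamma_j$ that vanishes at both ports and has energy at most $\frac{16}b(2b)^{-j}\|\eta_j\|_2^2$.*

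*Proof.* **Proof of (1):** Splitting a clique into $p$ and $b-p$ nodes cuts weight at least $\min(p,b-p)/b$. Each $\Gamma_j$ is a connected union of such cliques, so every nontrivial cut in it has weight at least $1/b$.

Let $j\ge1$. Suppose that $X$ splits $s$ of the $b$ copies and contains $p$ of their first ports. Then
$$w(\partial X)\ge\frac{s+\min(p,b-p)}b,\qquad |X|\le(s+p)b^{j-1},\qquad |\overline X|\le(s+b-p)b^{j-1}.$$
The claim follows.

**Proof of (2):** A first port is used in the parent's clique and is not passed upward. A second port either becomes a port of the parent or is never used. So each of the two ports is used in at most one outside clique, contributing weight at most $2/b$.

**Proof of (3):** We first define $\pi_j$ on $\Gamma_j$, equal to $0$ at the first port and $1$ at the second. Let $\pi_1$ equal $1/2$ at all other nodes. Its energy is $\frac2{b^2}(1+\frac{b-2}2)=1/b$.

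For $j\ge2$, let $\pi_j$ equal $(1-\pi_{j-1})/2$ on copy $1$, $(1+\pi_{j-1})/2$ on copy $2$, and $1/2$ elsewhere. It is constant on the new clique, so the energy halves at each step. Thus $\pi_j$ has energy $2^{1-j}/b$.

Now let $\eta_j$ equal $1-\pi_{j-1}$ on copies $1$ and $2$, and $1$ elsewhere. It vanishes at both ports and is constant on the new clique. Its energy is $2^{3-j}/b$, and $\|\eta_j\|_2^2\ge(b-2)b^{j-1}\ge b^j/2$. $\square$

Let $\psi_h=b^{-(H-h)}$. The skeleton $F$ has nodes $(v,z)\in\Gamma_H\times\{0,1\}^H$. For each $z$ it contains a copy of $\Gamma_H$. For each $i\in\{1,\dots,H\}$ it also joins $(v,z)$ to $(v,z\oplus e_i)$ with weight $\psi_{i-1}$.

A level-$h$ cluster is the product of a copy of $\Gamma_{H-h}$ with a subcube that fixes $z_1,\dots,z_h$. Every non-base cluster has $2b$ equal children, so $\kappa_h=(2b)^h$.

**Lemma 5.** *The skeleton $F$ has realizations. Each of them is $(k,1/b)$-hierarchically clusterable with slack $12$ and base conductance $1/24$.*

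*Proof.* By Lemma 4(2), a cluster at level $h\ge1$ has boundary weight per node at most
$$\frac{4/b}{b^{H-h}}+\sum_{i=1}^h\psi_{i-1}\le6\psi_{h-1}.$$
For $h=H$ this bounds all weighted degrees by $6/b\le1$, so realizations exist.

A level-$h$ cluster $A$ is a Cartesian product of $\Gamma_{H-h}$ and single edges of weights $\psi_h,\dots,\psi_{H-1}$. Every factor has expansion at least $\psi_h$. Let $X\subseteq A$. If $X$ has density $p$ on a fiber with $m$ nodes, it cuts weight at least $\psi_hm\,p(1-p)$ in that fiber. Summing over all fibers of all factors and using Fact 4, the weight cut inside $A$ is at least
$$\psi_h|A|\,\mathrm{Var}(\mathbb 1_X)\ge\frac{\psi_h}2\min(|X|,|A\setminus X|).$$
Lemma 1 now gives the profile $\varphi_h=\psi_h/24$ and $\epsilon_h=\psi_{h-1}/2=12\varphi_{h-1}$. $\square$

We choose a symmetric realization $G$. All blocks are copies of one graph on $\{1,\dots,N\}$, and the matchings for edges of $\Gamma_H$ do not depend on $z$. In cube direction $i$ we use a set $W_{v,i}$ of $N\psi_{i-1}$ labels, also independent of $z$, and match equal labels. Flipping $z_h$ is then an automorphism $\sigma_h$ of $G$. It maps every level-$h$ cluster to a sibling.

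**Lemma 6.** *Every eigenvector $u$ of $L_G$ with eigenvalue less than $\psi_{h-1}/d$ satisfies $u\circ\sigma_h=u$.*

*Proof.* Suppose $g\circ\sigma_h=-g$. For a block $B$, let $W\subseteq B$ be the vertices matched in direction $h$, and let $Q_B=\sum_{x\in B}(g(x)-m_B)^2$.

By Fact 3, the edges inside $B$ contribute at least $4Q_B$ to $d\,\mathcal E(g)$. A direction-$h$ edge at $x$ contributes $4g(x)^2$, and we charge half of this to each endpoint. So $B$ is charged at least $4Q_B+2\sum_{x\in W}g(x)^2$.

Since $m_B^2\le2g(x)^2+2(g(x)-m_B)^2$ for each $x\in W$,
$$\psi_{h-1}\sum_{x\in B}g(x)^2=|W|m_B^2+\psi_{h-1}Q_B\le2\sum_{x\in W}g(x)^2+3Q_B.$$
Summing over blocks gives $\mathcal E(g)\ge\frac{\psi_{h-1}}d\|g\|_2^2$.

Now take $g=u-u\circ\sigma_h$. It lies in the same eigenspace as $u$, so this inequality forces $g=0$. $\square$

**Lemma 7.** *Let $h\ge1$, and let $a\ge1$ be an integer with $32(2b)^a\le2^{H-h}$. Then $L_G$ has at least $\kappa_hb^a/2$ eigenvalues less than $\psi_{h-1}/d$.*

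*Proof.* Let $j=H-h-a$. The hypothesis gives $j\ge5$. For each copy $A$ of $\Gamma_j$ in $\Gamma_H$, let $\eta_A$ equal $\eta_j$ on $A$ and zero elsewhere. Consider all functions on $F$ of the form
$$g(v,z)=\sum_A\eta_A(v)\,\alpha_A(z_1,\dots,z_{h-1}),$$
with arbitrary real functions $\alpha_A$. They form a space of dimension $b^{h+a}2^{h-1}=\kappa_hb^a/2$.

By Lemma 4, such a $g$ vanishes at both ends of every edge between different copies of $\Gamma_j$. So the edges coming from $\Gamma_H$ contribute energy at most
$$\frac{16}b(2b)^{-j}\|g\|_2^2=16\psi_{h-1}\frac{(2b)^a}{2^{H-h}}\|g\|_2^2\le\frac{\psi_{h-1}}2\|g\|_2^2.$$
Cube directions $i\ge h$ contribute nothing. Directions $i<h$ contribute at most
$$\sum_{i<h}2\psi_{i-1}\|g\|_2^2\le\frac2{b-1}\psi_{h-1}\|g\|_2^2.$$
For $g\ne0$ the total is less than $\psi_{h-1}\|g\|_2^2$. Lemma 1(3) and the Courant–Fischer theorem finish the proof. $\square$

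**Proof of Theorem 4.** Lemma 5 gives the hierarchy. For $1\le h\le H-\log_2b-6$ put
$$a=\Big\lfloor\frac{H-h-5}{\log_2(2b)}\Big\rfloor\ge1.$$
This satisfies the hypothesis of Lemma 7. We have $b\ge8$ and $H-h\ge9$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Therefore
$$b^a/2\ge(2b)^{a/2}\ge2^{(H-h-5)/4}\ge2^{(H-h)/9}.$$

By Lemmas 6 and 7, $f^\kappa_x=f^\kappa_{\sigma_h(x)}$ for all $x$ and all $\kappa\le2^{(H-h)/9}\kappa_h$. Every $\kappa$-spectral set $\widehat S$ is thus invariant under $\sigma_h$.

Let $S\in\mathcal P^h$. Since $\sigma_h(S)$ is disjoint from $S$, the pairs $\{x,\sigma_h(x)\}$ for $x\in S$ are disjoint. Exactly one vertex of each pair lies in $\widehat S\triangle S$. $\square$

### 4.5 Tightness of Theorem 4

Theorem 2(a) limits how badly the embedding can fail.

**Lemma 8.** *Let $G$ be $(k,\gamma)$-hierarchically clusterable with slack $C$ and base conductance $\varphi$. For $1\le h\le i\le H$ and $S\in\mathcal P^h$ there is a $\kappa_i$-spectral set $\widehat S$ with*
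$$|\widehat S\triangle S|\le\frac{40C}\varphi\,\gamma^{i-h+1}(128C)^{H-i}\,|S|.$$

*Proof.* Let $g$ be the projection of $\mathbb 1_S$ onto the first $\kappa_i$ eigenvectors. All other eigenvalues are at least $\xi_i$, so
$$\|\mathbb 1_S-g\|_2^2\le\mathcal E(\mathbb 1_S)/\xi_i\le C\varphi_{h-1}|S|/\xi_i.$$
Theorem 2(a) gives $\xi_i\ge\varphi\varphi_i(128C)^{-(H-i)}/10$. The set $\widehat S=\{x:g(x)\ge1/2\}$ is $\kappa_i$-spectral, and each vertex of $\widehat S\triangle S$ contributes at least $1/4$ to the squared norm. $\square$

Fix $C$ and $\varphi$, and let $\gamma\le1/(128C)$. With $i=h$, the error is $O(\sqrt\gamma)|S|$ whenever $H-h\le\frac{\log(1/\gamma)}{2\log(128C)}$. So for small $\gamma$, the last $\Omega(\log(1/\gamma))$ levels must be excluded from Theorem 4.

With $i=h+\lceil(H-h)\log(128C)/\log(1/\gamma)\rceil$, the error is $O(\gamma)|S|$. If every non-base cluster has $2/\gamma$ children, then $\kappa_i\le\frac2\gamma(128C)^{2(H-h)}\kappa_h$. Hence, for small $\gamma$ and at the levels covered by Theorem 4, the dimension needed to represent the clusters of our example is $2^{\Theta(H-h)}\kappa_h$.

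## A Realizing Skeletons by Regular Graphs

**Proof of Lemma 1.** Item 1 and the Rayleigh quotient in item 3 follow because all masses and weights are multiplied by $N$. A function of mean zero on $F$ extends to a function of mean zero on the realization, so $\lambda_2\le\lambda(F)/d$.

For item 2, let $X\subseteq S$. Form $X'$ by moving each block entirely to the side that holds its majority, breaking ties arbitrarily. The number of vertices moved is
$$z=\sum_{B\subseteq S}\min(|X\cap B|,|B\setminus X|).$$
By Fact 3, $X$ cuts at least $4|X\cap B||B\setminus X|/|B|$ edges inside a block $B$. It therefore cuts at least $2z$ edges inside blocks.

Each vertex meets at most one matching edge. So $X$ cuts at most $z$ fewer matching edges inside $S$ than $X'$ does. Since $X'$ is a union of blocks, the expansion of $F[A]$ applies to it, and
$$|E(X,S\setminus X)|\ge\psi\min(|X'|,|S\setminus X'|)+z\ge\psi\min(|X|,|S\setminus X|).$$
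The last step uses $\psi\le1$. $\square$

## References

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Fri08] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 195(910), 2008.

[GKL+21] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, and C. Sohler. Spectral clustering oracles in sublinear time. In *SODA*, 2021.

[GM98] S. Guattery and G. L. Miller. On the quality of spectral separators. *SIAM J. Matrix Anal. Appl.*, 19(3), 1998.

[JSTV04] M. Jerrum, J.-B. Son, P. Tetali, and E. Vigoda. Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Ann. Appl. Probab.*, 14(4), 2004.

[Kig01] J. Kigami. *Analysis on Fractals*. Cambridge University Press, 2001.

[KK26] M. Kapralov and E. Kochetkova. Sublinear time clustering: Taming random walks in arbitrary noise. arXiv:2612.37239, 2026.

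[KKLM23] M. Kapralov, A. Kumar, S. Lattanzi, and A. Mousavifar. Learning hierarchical cluster structure of graphs in sublinear time. In *SODA*, 2023.

[KKW26] M. Kapralov, E. Kochetkova, and W. Wrzos-Kaminska. Spectral clustering in birthday paradox time. arXiv:2601.05883, 2026.

[KLL+13] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan. Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap. In *STOC*, 2013. arXiv:1301.5584.

[KLL17] T. C. Kwok, L. C. Lau, and Y. T. Lee. Improved Cheeger's inequality and analysis of local graph partitioning using vertex expansion and expansion profile. *SIAM J. Comput.*, 46(3), 2017.

[LLL20] L. Lei, X. Li, and X. Lou. Consistency of spectral clustering on hierarchical stochastic block models. arXiv:2004.14531, 2020.

[MR02] N. Madras and D. Randall. Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.*, 12(2), 2002.

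[Swp26] Polynomial lower bounds on eigenvector sweeps for sparsest cut. arXiv:2612.36995, 2026.

[TZ25] G. Tyler and L. Zanetti. An improved and generalised analysis for spectral clustering. arXiv:2511.23261, 2025.
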